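# Limit laws for empirical optimal transport between distinct countable measures: Counterexamples and sharp conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p>1$. We ask for which measures $r$ on a countable metric space the empirical cost $W_p^p(\hat r_n,s)$ obeys a $\sqrt n$ limit law against every $s$ with finite $q$-th moment, where $p\le q<\infty$ and $s$ may live on a larger countable space. The summability condition of Tameling, Sommerfeld and Munk does not suffice for any such $q$, and their one-sample theorem for distinct measures fails even on the integers. For $r$ with finite $q$-th moment we obtain an explicit necessary and sufficient condition in two cases: on all tree metrics if $q>2p-2$, and on all uniformly discrete spaces if $q\le 2p-2$. In the second case, which includes $p=q=2$, the condition is that $r$ has finite support. If both measures satisfy the summability condition at every base point, the limit law holds with an enlarged set of dual solutions. If only $r$ does, the worst-case error has order $n^{-(q-p+1)/(2q)}$, and no estimator improves on this by more than a logarithmic factor.

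MSC *subject classification:* Primary 60F05, 62E20; Secondary 49Q22, 62C20

*Keywords:* Wasserstein distance, limit law, tree metric, unbounded cost, lower bound

## 1 Introduction

Transport distances compare probability measures in a way that respects the geometry of the sample space, and they are widely used for histograms, images and phylogenetic data. For measures $r,s$ on a countable metric space $(\mathcal X,d)$, the Wasserstein distance of order $p$ is defined by
$$W_p^p(r,s)=\min_\pi\sum_{x,y}d^p(x,y)\,\pi_{xy},$$
where $\pi$ ranges over the couplings of $r$ and $s$. A confidence interval for this quantity requires a limit law for its empirical version when $r\ne s$, that is, under the alternative.

On the real line, such laws go back to Munk and Czado (1998). For $r=s$ and $p=1$, del Barrio et al. (1999) identified the exact condition $\int\sqrt{F(1-F)}<\infty$ on the distribution function. In higher dimensions, del Barrio and Loubes (2019) obtained normal limits after centring at the mean. Centring at the population value is possible on finite spaces (Sommerfeld and Munk, 2018), in semidiscrete problems (del Barrio et al., 2022), and for bounded costs whose potentials form a Donsker class (Hundrieser et al., 2022). For unbounded costs, Staudt and Hundrieser (2023) proved convergence rates under moment assumptions, together with lower bounds caused by heavy tails of the sampled measure. See del Barrio et al. (2025) for a survey.

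Tameling, Sommerfeld and Munk (2017), henceforth TSM, treat countable spaces of possibly infinite diameter. They assume $\sum_x d^p(x,x_0)\sqrt{r_x}<\infty$ for a base point $x_0$. Write $|x|=d(x,x_0)$. Imposed at every base point, their condition reads
$$\sum_x(1+|x|)^p\sqrt{r_x}<\infty. \tag{1}$$
Their Theorem 2.1 b) asserts a $\sqrt n$ limit law for $W_p(\hat r_n,s)-W_p(r,s)$ for every $s\neq r$ with finite $p$-th moment.

We show that this assertion is false for each $p>1$, and we determine what can replace it. The obstruction is simple. If an atom $x$ is undersampled, its destination $y$ must be supplied from another point $x'$. This can cost an extra $d(x,x')\,d^{p-1}(x,y)$ per unit of mass, and (1) does not control the second factor.

Our main result quantifies this effect. Let $s$ range over the measures with finite $q$-th moment on countable extensions of $\mathcal X$, let $r$ also have a finite $q$-th moment, and put
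$$b=\frac{q}{q-p+1}\in(1,p]. \tag{2}$$
If $d$ is a tree metric and $b<2$, the limit law holds for all such $s$ if and only if
$$\sum_x r_x\Big(\int_{[x_0,x]}\frac{dt}{\sqrt{r(\mathcal T_t)}}\Big)^b<\infty, \tag{3}$$
where $\mathcal T_t$ is the set of descendants of $t$. Setting $b=1$ on the line recovers the condition of del Barrio et al. (1999). On an arbitrary countable space and for $q=p<2$, it follows that
$$\sum_x|x|^p\,r_x^{1-p/2}<\infty$$
is sufficient, and that no weaker condition on the masses and radii of the atoms is. Our counterexamples do not concern the case $p=1$ or the results of TSM for $r=s$.

The paper is organized as follows. Section 2 gives a limit theorem whose hypothesis is placed on an optimal plan, and uses it to recover the two-sample law when both measures satisfy (1). It also contains a counterexample on $\mathbb N$. Section 3 proves the sharp condition (3) and draws consequences for other spaces. Section 4 determines the rate that (1) does guarantee. The proof of the limit theorem is in Appendix A.

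Several ingredients come from earlier work. Splitting an optimal plan into pieces of bounded cost is used by Staudt and Hundrieser (2023). Working with the simpler of two marginals is the lower complexity principle of Hundrieser et al. (2024). We also use the tree formula for $W_1$ (Evans and Matsen, 2012) and, like TSM, comparison with a dominating tree.

## 2 Distributional Limits

### 2.1 Setting

Throughout, $p>1$, and $\mathcal P_q$ denotes the probability measures with finite $q$-th moment. The support of a measure is its set of atoms. Let $\hat r_n,\hat s_m$ be the empirical measures of independent samples from $r,s\in\mathcal P_p$, and put
$$D_{n,m}=\rho\,\{W_p^p(\hat r_n,\hat s_m)-W_p^p(r,s)\},\qquad \rho=\Big(\frac{nm}{n+m}\Big)^{1/2}.$$
In the two-sample case, $n,m\to\infty$ and $m/(n+m)\to\alpha\in[0,1]$. The one-sample case is included by setting $m=\infty$, $\hat s_\infty=s$, $\rho=\sqrt n$ and $\alpha=1$.

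Let $\Phi(r,s)$ be the set of pairs $(f,g)\in L^1(r)\times L^1(s)$ such that $f(x)+g(y)\le d^p(x,y)$ on the product of the supports and $\langle r,f\rangle+\langle s,g\rangle=W_p^p(r,s)$. We normalize $f$ to vanish at a fixed atom. Let $G,H$ be independent centred Gaussian processes on $L^2(r),L^2(s)$ with covariances $\operatorname{Cov}_r,\operatorname{Cov}_s$. We say that *the limit law holds* if
$$D_{n,m}\xrightarrow{\mathscr D}\max_{(f,g)\in\Phi(r,s)}\big\{\sqrt\alpha\,G(f)+\sqrt{1-\alpha}\,H(g)\big\}. \tag{4}$$
The term with $H$ is omitted in the one-sample case. It is part of the statement that the process on the right is well defined and has a version that is continuous on $\Phi(r,s)$, a compact set under pointwise convergence.

For $r\ne s$, the map $t\mapsto t^{1/p}$ is a diffeomorphism near $W_p^p(r,s)$. Both convergence and failure of tightness therefore carry over to $W_p$.

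A *tree over* a countable set $A\ni x_0$ is a real tree $(\mathcal T,d_{\mathcal T})$ that contains $A$ and is the union of the segments $[x_0,x]$, $x\in A$. We write $dt$ for its length measure and put $\mathcal T_t=\{x\in A:t\in[x_0,x]\}$. Any two of these sets are nested or disjoint, and
$$d_{\mathcal T}(x,x')=\int_{\mathcal T}|1_{\mathcal T_t}(x)-1_{\mathcal T_t}(x')|\,dt. \tag{5}$$
Tree metrics in this sense include weighted graph trees, subsets of $\mathbb R$ and ultrametrics. For a finite measure $\mu$ on $A$, let
$$J_{\mathcal T}(\mu)=\sqrt{\mu(A)}+\int_{\mathcal T}\sqrt{\mu(\mathcal T_t)}\,dt .$$

### 2.2 A general limit theorem

Fix an optimal plan $\pi$ for $(r,s)$ with support $\Gamma$, and let
$$\omega(x,y)=(1+|x|+|y|)^{p-1}.$$
A *block system* is a partition of $\Gamma$ into sets $B$ with $\omega_B=\sup_B\omega<\infty$. Each block comes with one of the two coordinate projections, and with a tree $\mathcal T(B)$ satisfying $d\le d_{\mathcal T(B)}$ over a set that contains $x_0$ and the projection of $B$. For a signed measure $\sigma$ on $\Gamma$, let $P_B\sigma$ be the image of $\sigma1_B$ under that projection.

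**Theorem 2.1.** *Let $r\in\mathcal P_{2p}$ and $s\in\mathcal P_p$. Suppose that some block system satisfies*
$$\sum_B\omega_B\,J_{\mathcal T(B)}(P_B\pi)<\infty. \tag{6}$$
*Then the one-sample limit law holds. If also $s\in\mathcal P_{2p}$, the two-sample limit law holds.*

The proof is given in Appendix A. It constructs transport plans directly and does not use differentiability on a normed space of measures.

**Corollary 2.2.** *If both $r$ and $s$ satisfy (1), then (4) holds for one and for two samples.*

*Proof.* Summable sequences are square summable, so $r,s\in\mathcal P_{2p}$. For each $x$, take the block $\{(x,y)\in\Gamma:|y|\le|x|\}$ with the first projection and a segment of length $|x|$ as its tree. Its contribution to (6) is at most $2^{p-1}(1+|x|)^p\sqrt{r_x}$. For each $y$, treat the block $\{(x,y)\in\Gamma:|x|<|y|\}$ in the same way with the second projection. ∎

**Remark 2.3.** TSM maximize only over dual solutions of growth $O(1+|x|^p)$. That set can be empty under the assumptions of Corollary 2.2. Let $r$ be the law of a geometric variable $X$ on $\mathbb N$, and let $s$ be the law of $X^2$. The monotone plan $x\mapsto x^2$ is optimal, so every dual solution satisfies
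$$f(x+1)-f(x)\le|x^2-x-1|^p-|x^2-x|^p\sim-p\,x^{2p-2}.$$
Hence $f(x)\le-cx^{2p-1}$ for large $x$, and $2p-1>p$. Corollary 2.2 is thus a corrected form of Theorem 2.4 b) of TSM.

### 2.3 Examination of the summability condition (1)

The assumption on $s$ in Corollary 2.2 cannot be reduced to $s\in\mathcal P_p$, even when $s$ is known.

**Theorem 2.4.** *For every $p>1$ there are measures $r\ne s$ on $\mathbb N$, with its usual metric, such that $r$ satisfies (1), $s\in\mathcal P_p$, and no subsequence of $D_{n,\infty}$ is tight.*

*Proof.* Let $X\sim r$ take the value $x_k=2^{2^k}$, $k\ge1$, with probability proportional to $k^{-4}x_k^{-2p}$. Let $s$ be the law of $X^2$. Then (1) holds and $s\in\mathcal P_p$.

Put $\kappa(u,v)=p(p-1)|u-v|^{p-2}$, so that $|x-y|^p=x^p+y^p-\int_0^x\int_0^y\kappa$. For $\mu\in\mathcal P_p$, the monotone coupling gives
$$W_p^p(\mu,s)=\langle\mu,x^p\rangle+\langle s,y^p\rangle-\int_0^\infty\!\!\int_0^\infty\kappa(u,v)\min\{\mu(u,\infty),s(v,\infty)\}\,du\,dv.$$

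Let $R_k=P(X\ge x_k)\asymp k^{-4}x_k^{-2p}$, with empirical version $\hat R_k$. Fix $k\ge2$ and $u\in(x_{k-1},x_k)$. When $\mu=r$ is replaced by $\hat r_n$, the minimum changes as follows:

- for $v<x_k$, it increases by at most $|\hat R_k-R_k|$;
- for $x_k<v<x_k^2$, it decreases by $(R_k-\hat R_k)_+$;
- for $v>x_k^2$, it does not increase.

For $u<x_1$ it does not change. The integral of $\kappa$ over the first region is at most $2x_k^p$, and over the second it is at least $cx_k^{2p-1}$. Hence, for every $k\ge2$,
$$D_{n,\infty}\ge\sqrt n\langle\hat r_n-r,x^p\rangle-2\sqrt n\sum_jx_j^p|\hat R_j-R_j|+cx_k^{2p-1}\sqrt n\,(R_k-\hat R_k)_+ .$$
The first two terms do not depend on $k$ and are bounded in $L^1$. The last converges in law to the positive part of a centred normal variable with standard deviation of order $x_k^{p-1}k^{-2}$. This is unbounded in $k$. ∎

## 3 The Sharp Condition for Tree Metrics

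### 3.1 Main result

Let $p\le q<\infty$, let $b$ be as in (2), and let $a=q/(p-1)$ be its conjugate exponent. Note that $b<2$ if and only if $q>2p-2$.

An *alternative of order $q$* is a measure $s\in\mathcal P_q$ on a countable metric space that contains $\mathcal X$ isometrically. We call $r\in\mathcal P_q$ *$q$-regular* if the one-sample limit law holds for every alternative of order $q$. For a tree $\mathcal T$ over $\mathcal X$ and an atom $x$ of $r$, put
$$R(t)=r(\mathcal T_t),\qquad\gamma(x)=\int_{[x_0,x]}R(t)^{-1/2}\,dt .$$
Condition (3) says that $\gamma\in L^b(r)$.

**Theorem 3.1.** *Let $r\in\mathcal P_q$ and let $\mathcal T$ be a tree over $\mathcal X$.*

*a) Suppose that $d\le d_{\mathcal T}$, $b<2$ and $\gamma\in L^b(r)$. Then $r$ is $q$-regular. The two-sample law also holds for every alternative of order $\max(q,2p)$.*

*b) Suppose that $d\ge d_{\mathcal T}$ and $\gamma\notin L^b(r)$. Then there is an alternative of order $q$ for which no subsequence of $D_{n,\infty}$ is tight. It lives on a space obtained by attaching one leaf to each atom of $r$. If $q\ge2p$, the same conclusion holds in the two-sample case.*

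*In particular, if $d$ is bi-Lipschitz equivalent to $d_{\mathcal T}$ and $q>2p-2$, then $r$ is $q$-regular if and only if (3) holds.*

Both parts rest on a maximal inequality. For $h\ge0$, let $h_t$ be the $r$-average of $h$ over $\mathcal T_t$, with $h_t=0$ if $R(t)=0$. Put $h^*(x)=\sup_{t\in[x_0,x]}h_t$. Then
$$\|h^*\|_{L^\nu(r)}\le\frac{\nu}{\nu-1}\|h\|_{L^\nu(r)},\qquad1<\nu<\infty. \tag{7}$$
Indeed, finitely many nested or disjoint sets can be realized as atoms of a filtration, and for them (7) is Doob's inequality. Since $\mathcal X$ is countable, countably many $t$ determine $h^*$, and monotone convergence gives (7).

*Proof of a).* Let $\pi$ be optimal for $r$ and an alternative $s$. Both measures have a finite $q$-th moment, so $\omega\in L^a(\pi)$. As $b<2$, we can fix $2<\theta<a$. Take the blocks $B_k=\{2^k\le\omega<2^{k+1}\}\cap\Gamma$, $k\ge0$, each with the first projection and the tree $\mathcal T$.

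Let $A\subset\Gamma$ have positive mass, and put $M(A)=E_\pi[\omega^\theta\mid A]^{1/\theta}$. Markov's inequality and $\theta>2$ give
$$\sum_k2^k\sqrt{\pi(B_k\cap A)}\le\sqrt{\pi(A)}\sum_k2^k\min\{1,(2^{-k}M(A))^{\theta/2}\}\le C\sqrt{\pi(A)}\,M(A). \tag{8}$$
The choice $A=\Gamma$ bounds the contribution of the total masses to (6).

For the integrals, let $h(x)=E_\pi[\omega^\theta\mid x]$, which lies in $L^{a/\theta}(r)$. By (7), the function $w=(h^*)^{1/\theta}$ lies in $L^a(r)$. For $A=\{(x,y)\in\Gamma:x\in\mathcal T_t\}$ we have $M(A)=h_t^{1/\theta}\le w(x)$ at every atom $x\in\mathcal T_t$. Thus (8), Fubini's theorem and Hölder's inequality yield
$$\sum_k2^k\int\sqrt{(P_{B_k}\pi)(\mathcal T_t)}\,dt\le C\int_{\{R>0\}}R(t)^{-1/2}\sum_{x\in\mathcal T_t}r_xw(x)\,dt=C\sum_xr_x\gamma(x)w(x)<\infty .$$
This proves (6).

Finally, $|x|\le\int1_{\mathcal T_t}(x)\,dt$. Minkowski's inequality therefore bounds the $L^2(\pi)$ norm of $(1+|x|)\omega$ by the sum in (6). Hence $r\in\mathcal P_{2p}$, and Theorem 2.1 applies. ∎

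*Proof of b).* By the converse of Hölder's inequality, there is $h\ge0$ in $L^a(r)$ with
$$\int h_t\sqrt{R(t)}\,dt=\sum_xr_x\gamma(x)h(x)=\infty.$$
Choose a finite set of atoms with mass greater than $1/2$. The sets $\mathcal T_t$ with $R(t)>1/2$ are nested and all meet this finite set, so they contain a common atom $x$. Their contribution to the integral is at most $h^*(x)\,d_{\mathcal T}(x_0,x)<\infty$. Consequently,
$$\int h_t\sqrt{R(t)(1-R(t))}\,dt=\infty. \tag{9}$$

Attach to each atom $x$ a leaf $y_x$ by an edge of length $\ell_x=(1+h^*(x))^{1/(p-1)}$, and put $s(y_x)=r_x$. By (7), $\ell\in L^q(r)$, so $s\in\mathcal P_q$. Every unit of mass that reaches $y_x$ from $\mathcal X$ travels at least $\ell_x$. Hence $W_p^p(r,s)=\langle r,\ell^p\rangle$.

For $x'\in\mathcal X$, convexity and (5) give
$$d^p(x',y_x)-\ell_x^p\ \ge\ \ell_x^{p-1}d(x,x')\ \ge\ \int h_t\,1\{x\in\mathcal T_t,\ x'\notin\mathcal T_t\}\,dt. \tag{10}$$
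Identify measures on the leaves with measures on $\mathcal X$, and integrate (10) against any coupling of $\hat r_n$ and $\hat s_m$. This yields
$$D_{n,m}\ge\rho\langle\hat s_m-s,\ell^p\rangle+\int h_t\,\rho\big(\hat s_m(\mathcal T_t)-\hat r_n(\mathcal T_t)\big)_+dt .$$
The first term vanishes for $m=\infty$, and it is tight if $q\ge2p$.

Restrict the last integral to a finite union of segments from $x_0$ to atoms, and call the result $Z$. Let $I$ be the integral (9) over the same union. Then $I$ is finite and can be made arbitrarily large. Minkowski's inequality gives $\|Z\|_2\le I$. The scalar central limit theorem and Fatou's lemma give $\liminf EZ\ge I/\sqrt{2\pi}>I/3$. By the Paley–Zygmund inequality,
$$\liminf P(Z\ge I/6)\ge1/36.$$
Since $I$ is arbitrarily large, no subsequence is tight. ∎

The last assertion of the theorem follows because (3) is unaffected by rescaling $\mathcal T$.

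### 3.2 Consequences for general spaces

A space is *uniformly discrete* if the distances between distinct points are bounded away from zero. The sums below run over the atoms of $r$.

**Corollary 3.2.** *Let $r\in\mathcal P_q$.*

*a) Let $q>2p-2$. On every countable metric space, $r$ is $q$-regular if*
$$\sum_x|x|^b\,r_x^{1-b/2}<\infty. \tag{11}$$
*This condition is also necessary on stars with centre $x_0$ and on bounded uniformly discrete spaces.*

*b) Let $q>2p-2$ and $\mathcal X\subset\mathbb R$. Then $r$ is $q$-regular if and only if*
$$\int_0^\infty t^{b-1}\,r(|x|>t)^{1-b/2}\,dt<\infty.$$

*c) Let $q\le2p-2$ and let $\mathcal X$ be uniformly discrete. Then $r$ is $q$-regular if and only if its support is finite.*

*Proof.* a) The star that joins each $x$ to $x_0$ by an edge of length $|x|$ dominates $d$, and it has $\gamma(x)=|x|/\sqrt{r_x}$. On the spaces named, its metric is bi-Lipschitz equivalent to $d$.

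b) Translate $x_0$ to $0$ and treat the two half-lines separately. On the positive one, let $Q(u)$ be the length of $\{t>0:R(t)>u\}$, and put
$$\tilde\gamma(u)=\int_{\{t>0:\,R(t)>u\}}R(t)^{-1/2}\,dt.$$
The norm of $\tilde\gamma$ in $L^b(0,\infty)$ equals that of $\gamma1_{\{x>0\}}$ in $L^b(r)$. Splitting according to $2^ju<R\le2^{j+1}u$ shows that
$$\tilde\gamma(u)\le u^{-1/2}Q(u)\le\sum_{j\ge0}2^{(j+1)/2}\tilde\gamma(2^ju).$$
Since $b<2$, the series $\sum_j2^{j/2-j/b}$ converges. Hence $\|\tilde\gamma\|_b\asymp\|u^{-1/2}Q\|_b$. By Fubini's theorem, $\|u^{-1/2}Q\|_b^b$ is a constant multiple of $\int_0^\infty t^{b-1}R(t)^{1-b/2}dt$.

c) Suppose all nonzero distances are at least $\delta$. The star with edges of length $\delta/2$ is dominated by $d$. Theorem 3.1 b) then requires $\sum_xr_x^{1-b/2}<\infty$, which for $b\ge2$ forces finite support.

The converse is the semidiscrete limit law (del Barrio et al., 2022), and the argument is short. On the simplex over $\operatorname{supp}r$, the finite convex function $W_p^p(\cdot,s)$ is the conjugate of the finite convex function
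$$f\mapsto-\sum_ys_y\min_x\{d^p(x,y)-f(x)\}.$$
At the interior point $r$ it is locally Lipschitz, with directional derivative $\sigma\mapsto\max_{\Phi(r,s)}\langle\sigma,f\rangle$. The finite-dimensional delta method gives (4). ∎

Thus, for the quadratic cost, even a Poisson or geometric measure has an alternative with finite second moment, on an extension of $\mathbb N$, against which the $\sqrt n$ rate fails.

**Example 3.3 (regular grids).** Let $r_x\propto(1+|x|)^{-\eta}$ on $\mathbb Z^D$, where $D\ge2$, $x_0=0$, $\eta>D+q$ and $b<2$. Then
$$r\text{ is $q$-regular}\iff\eta>\frac{2D}{2-b}.$$
Necessity follows from the star with edges of length $1/2$.

For sufficiency, let $x^{(j)}$ be $x$ with its coordinates rounded towards zero to multiples of $2^j$. Join $(j,x^{(j)})$ to $(j+1,x^{(j+1)})$ by an edge of length $\sqrt D\,2^j$ whenever $x^{(j)}\ne0$, and identify all vertices $(j,0)$ with the root. With $x$ placed at $(0,x)$, this tree dominates $d$. A vertex $(j,x^{(j)})$ other than the root has descendants of total mass at least $c2^{jD}|x|^{-\eta}$. Hence $\gamma(x)\le C|x|^{\eta/2}\log(2+|x|)$, and (3) follows.

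In comparison, (1) means $\eta>2D+2p$. For $D=2$ and $q=p$, condition (1) is therefore too strong when $p<\sqrt2$ and too weak when $p>\sqrt2$.

**Remark 3.4.** Theorem 3.1 a) is false for $b>2$. On $\{0\}\cup\{1/k:k\ge1\}$, take $x_0=0$ and $r(1/k)=2^{-k}$. For the interval $[0,1]$, the function $\gamma$ is bounded. However, $d$ dominates the star with edges of length $1/(2k(k+1))$, and part b) applies to that star. We leave open the exact condition for $b\ge2$ on spaces that are not uniformly discrete.

## 4 Rates under the Summability Condition

We now determine what (1) and a moment bound on $s$ do guarantee. Let $\mathcal C$ be the class of pairs $(r,s)$, on arbitrary pointed countable metric spaces, such that
$$\sum_x(1+|x|)^p\sqrt{r_x}\le2^{q+1},\qquad\sum_y|y|^qs_y\le2^q.$$
Constants in this section depend only on $p$ and $q$.

**Theorem 4.1.** *Let $1<p\le q<\infty$.*

*a) For all sufficiently large $n$,*
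$$\sup_{(r,s)\in\mathcal C}E\,|W_p^p(\hat r_n,s)-W_p^p(r,s)|\asymp n^{-1/(2b)}.$$

*b) For all sufficiently large $n$ there are a finite tree and a measure $s$ on it such that every estimator $\hat T$ based on $n$ observations from $r$ satisfies*
$$\sup_{r:\,(r,s)\in\mathcal C}E\,|\hat T-W_p^p(r,s)|\ge c\,(n\log n)^{-1/(2b)}.$$

*c) There is a fixed pair on a countable tree, with $r$ boundedly supported and satisfying (1), and with $s\in\mathcal P_q$, such that*
$$P\Big(W_p^p(\hat r_n,s)-W_p^p(r,s)\ge c\,n^{-1/(2b)}(\log n)^{-3}\Big)\to1 .$$

For $q=p$ the exponent is $1/(2p)$. Up to logarithms, $W_p(\hat r_n,s)$ can therefore converge as slowly under the alternative as it does under the null hypothesis.

*Proof.* *Upper bound in a).* Let $(X,X')$ be a coupling of $r$ and $\mu\in\mathcal P_p$ that leaves their common mass in place. Put $\delta=\sum_x(1+|x|)^p|\mu_x-r_x|$. We have
$$|d^p(x,y)-d^p(x',y)|\le C\,1_{\{x\ne x'\}}\big\{(|x|+|x'|)^p+(|x|+|x'|)|y|^{p-1}\big\}.$$
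Glue $(X,X')$ to an optimal plan for $(r,s)$, and in turn to one for $(\mu,s)$. Hölder's inequality and $b\le p$ give
$$|W_p^p(\mu,s)-W_p^p(r,s)|\le C(\delta+\delta^{1/b}).$$
For $\mu=\hat r_n$ we have $E\delta\le2^{q+1}n^{-1/2}$. Jensen's inequality completes the bound.

*Lower bound in a).* Take a star with centre $x_0$ and $N$ edges of length one, ending at vertices $1,\dots,N$. Attach to each $k$ a leaf $y_k$ at distance $\ell=N^{1/q}$. For a distribution $P$ on $\{1,\dots,N\}$, put
$$r^P=\Big(1-\frac1N\Big)\delta_{x_0}+\frac1NP,\qquad s=\Big(1-\frac1N\Big)\delta_{x_0}+\frac1{N^2}\sum_k\delta_{y_k}.$$
By the Cauchy–Schwarz inequality, $(r^P,s)\in\mathcal C$. Let $\tau(P)$ be the total variation distance from $P$ to the uniform law. Then
$$W_p^p(r^P,s)=\frac{\ell^p+\lambda\,\tau(P)}N,\qquad\lambda=(\ell+1)^p-\ell^p+1\ge\ell^{p-1}. \tag{12}$$
To see this, note that mass at least $\tau(P)/N$ must reach the leaves from points other than their parents. A unit sent from another vertex $j\neq x_0$ costs an extra $(\ell+2)^p-\ell^p\ge\lambda$. A unit sent from $x_0$ must be replaced there, for a total extra cost of $\lambda$. The second route attains (12) for $N\ge2$.

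Take $P$ uniform and $N=\lceil\sqrt n\rceil$. Each vertex $k$ is unobserved with probability $(1-N^{-2})^n\ge1/4$. Each unobserved vertex raises the cost by at least $\ell^{p-1}N^{-2}$. The expected error is thus at least $\ell^{p-1}/(4N)=N^{-1/b}/4$.

*Part b).* We use the following lower bound (Valiant and Valiant, 2011; see also Jiao et al., 2018). There is $c_0>0$ such that, for large $N$, every estimator of $\tau(P)$ from at most $c_0N/\log N$ observations has worst-case mean absolute error at least $c_0$.

Take $N=\lceil M\sqrt{n\log n}\rceil$, with a constant $M$ so large that $2n/N\le c_0N/\log N$ for large $n$. A sample of size $n$ from $r^P$ can be simulated from $\operatorname{Bin}(n,1/N)$ observations of $P$. This number exceeds $2n/N$ with probability $o(1)$. Given $\hat T$, solve (12) for $\tau$ and truncate the result to $[0,1]$. The quoted bound shows that the worst-case error of $\hat T$ is at least $(c_0-o(1))\lambda/N\ge(c_0-o(1))N^{-1/b}$.

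*Part c).* On a star with infinitely many unit edges, give the $k$-th endpoint mass $r_k\propto k^{-2}\log^{-3}(k+1)$. Let $s$ put the same mass on a leaf attached to $k$ at distance $k^{1/q}$. Then (1) holds and $s\in\mathcal P_q$. By the first inequality in (10), the error is at least
$$n^{(p-1)/(2q)}\sum_{k\ge\sqrt n}r_k\,1\{\hat r_{n,k}=0\}.$$
The atoms $k\ge\sqrt n$ have total mass of order $n^{-1/2}(\log n)^{-3}$. Each is observed with probability at most $nr_k=O((\log n)^{-3})$. By Markov's inequality, at least half of their mass is unobserved with probability tending to one. ∎

## A Proof of Theorem 2.1

Write $c=d^p$. Fix $z_1=(x_1,y_1)\in\Gamma$ and normalize potentials by $f(x_1)=0$. Constants $C$ may depend on $p$ and $z_1$.

### A.1 The dual solutions

Since $r,s\in\mathcal P_p$, the set $\Phi(r,s)$ is nonempty (Villani, 2009, Theorem 5.10). It consists of the integrable pairs with $f(x)+g(y)\le c(x,y)$ and equality on $\Gamma$. The inequality and the equality on $\Gamma$ imply, for $(x,y)\in\Gamma$,
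$$c(x,y)-c(x_1,y)\le f(x)\le c(x,y_1)-c(x_1,y_1).$$
This and the symmetric argument for $g$ give
$$|f(x)|\le C(1+|x|)\,\omega(x,y),\qquad|g(y)|\le C(1+|y|)\,\omega(x,y). \tag{13}$$
In particular, integrability is automatic.

By Minkowski's inequality on each block, (6) implies that $(1+|x|\wedge|y|)\,\omega\in L^2(\pi)$. Moreover,
$$(1+|x|)\,\omega\le(1+|x|\wedge|y|)\,\omega+2^{p-1}(1+|x|)^p.$$
Hence every $f$ lies in $L^2(r)$. Likewise, every $g$ lies in $L^2(s)$ if $s\in\mathcal P_{2p}$.

### A.2 Reduction to equal measures on $\Gamma$

Fix $(f^0,g^0)\in\Phi(r,s)$. For $z=(x,y)$ and $z'=(x',y')$ in $\Gamma$, define
$$k(z,z')=c(x,y')-f^0(x)-g^0(y')\ge0.$$
Then $k(z,z)=0$. Let $T_k$ denote the transport cost on $\Gamma$ for this cost function.

Realize $\hat r_n$ as the first marginal of an empirical measure $\hat\pi$ of $n$ draws from $\pi$. Realize $\hat s_m$ as the second marginal of an independent empirical measure $\hat\pi'$ of $m$ draws, with $\hat\pi'=\pi$ if $m=\infty$. Every coupling of $\hat r_n$ and $\hat s_m$ lifts by gluing to a coupling of $\hat\pi$ and $\hat\pi'$. Therefore
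$$D_{n,m}=\rho\langle\hat r_n-r,f^0\rangle+\rho\langle\hat s_m-s,g^0\rangle+\rho\,T_k(\hat\pi,\hat\pi'). \tag{14}$$

For $z_1\in K\subset\Gamma$, let
$$U_K=\{u\in\mathbb R^K:\ u(z_1)=0,\ \ u(z)-u(z')\le k(z,z')\text{ for all }z,z'\in K\},$$
and put $U=U_\Gamma$. These sets are compact, because $-k(z_1,z)\le u(z)\le k(z,z_1)$.

If $z$ and $z'$ share a coordinate, then $k(z,z')=k(z',z)=0$. Thus each $u\in U$ can be read both as a function of $x$ and as a function of $y$. By A.1, the map $u\mapsto(f^0+u,g^0-u)$ is a homeomorphism from $U$ onto $\Phi(r,s)$. In particular, $U\subset L^2(\pi)$.

### A.3 Estimates on blocks

For $z,z'\in B\cup\{z_1\}$, the mean value theorem gives
$$k(z,z')+k(z',z)=c(x,y')+c(x',y)-c(x,y)-c(x',y')\le C\omega_B\min\{d(x,x'),d(y,y')\}. \tag{15}$$
For signed measures $\mu$ on $\mathcal X$ and $\sigma$ on $\Gamma$, put
$$\|\mu\|_*=\sup\{\langle\mu,\phi\rangle:\phi\text{ is 1-Lipschitz},\ |\phi(x_0)|\le1\},\qquad\mathcal N(\sigma)=\sum_B\omega_B\|P_B\sigma\|_* .$$
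Let $\Delta=\hat\pi-\hat\pi'$.

By (15), on $(B\cap K)\cup\{z_1\}$ every $u\in U_K$ is a $C\omega_B$-Lipschitz function of the chosen coordinate, and it vanishes at $z_1$. Extending this function to $\mathcal X$ gives
$$|\langle\sigma,u\rangle|\le C\mathcal N(\sigma),\qquad u\in U_K. \tag{16}$$
We use this for $\sigma$ with finite support in $K$, and for $\sigma=\Delta1_A$ with $A\subset K$.

A 1-Lipschitz function for $d$ is also 1-Lipschitz for a dominating tree, and it extends to that tree. Integrating its derivative along segments shows that
$$\|\mu\|_*\le|\mu(\mathcal X)|+\int|\mu(\mathcal T_t)|\,dt.$$
Since $E(\rho\Delta(A))^2\le\pi(A)$ for every $A\subset\Gamma$, we obtain
$$E\,\mathcal N(\rho\Delta1_A)\le\varepsilon(A):=\sum_B\omega_B\,J_{\mathcal T(B)}\big(P_B(\pi1_A)\big). \tag{17}$$
The set function $\varepsilon$ is increasing. By (6) and dominated convergence, $\varepsilon(\Gamma\setminus K)\to0$ as finite sets $K$ increase to $\Gamma$.

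**Lemma A.1.** *Let $K\ni z_1$ be finite, and suppose that $\hat\pi(z)\ge2\|\Delta\|_1$ for all $z\in K$. Then*
$$T_k(\hat\pi,\hat\pi')\le\max_{u\in U_K}\langle\Delta1_K,u\rangle+C\mathcal N(\Delta1_{\Gamma\setminus K}).$$

*Proof.* Let $e_B=\Delta(B\setminus K)$, with positive and negative parts $e_B^\pm$. The measures
$$\hat\pi1_{B\setminus K}+e_B^-\delta_{z_1}\qquad\text{and}\qquad\hat\pi'1_{B\setminus K}+e_B^+\delta_{z_1}$$
have equal mass. Couple their projections optimally for the cost $d$, and lift this coupling to $\Gamma$. By (15) and Kantorovich–Rubinstein duality, its $k$-cost is at most $C\omega_B\|P_B(\Delta1_{\Gamma\setminus K})\|_*$. Summing over $B$ gives the second term of the bound.

It remains to transport
$$\mu=\hat\pi1_K-\sum_Be_B^-\delta_{z_1}\qquad\text{to}\qquad\mu'=\hat\pi'1_K-\sum_Be_B^+\delta_{z_1}.$$
The difference $\sigma=\mu-\mu'$ has total mass zero, agrees with $\Delta$ on $K\setminus\{z_1\}$, and satisfies $\|\sigma\|_1\le\|\Delta\|_1$. By linear programming duality, $\max_{U_K}\langle\Delta1_K,u\rangle$ is the least $k$-cost of a nonnegative flow on $K$ whose outflow minus inflow is $\sigma$.

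As $k\ge0$, an optimal flow can be chosen without cycles. Its outflow at each point $z$ is then at most $\|\sigma\|_1\le\mu(z)$. Leaving the remaining mass in place turns the flow into a coupling of $\mu$ and $\mu'$ at no further cost. ∎

### A.4 Passage to the limit

Let $z_1\in K_0\subset K$, with both sets finite, and define
$$\zeta(K_0,K)=\max_{u\in U_K}\ \min_{u'\in U}\ \max_{z\in K_0}|u(z)-u'(z)|.$$
Then $\zeta(K_0,K)\to0$ as $K\uparrow\Gamma$. Indeed, by a diagonal argument, any sequence $u_K\in U_K$ has a subsequence that converges pointwise to an element of $U$.

For fixed $K$, the hypothesis of Lemma A.1 holds with probability tending to one, because $\hat\pi$ and $\hat\pi'$ converge to $\pi$ in $\ell^1$. In the other direction, weak duality gives $T_k(\hat\pi,\hat\pi')\ge\sup_U\langle\Delta,u\rangle$. Combining these bounds with (16), we find that with probability tending to one
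$$\Big|\rho T_k(\hat\pi,\hat\pi')-\max_{u\in U}\langle\rho\Delta1_{K_0},u\rangle\Big|\le\zeta(K_0,K)\|\rho\Delta1_{K_0}\|_1+C\sum_{A}\mathcal N(\rho\Delta1_A), \tag{18}$$
where $A$ runs over $K\setminus K_0$, $\Gamma\setminus K$ and $\Gamma\setminus K_0$. By (17), the right side has mean at most
$$\zeta(K_0,K)\,\#K_0+3C\,\varepsilon(\Gamma\setminus K_0).$$
This is arbitrarily small, uniformly in $n$ and $m$, if first $K_0$ and then $K$ is chosen large.

Let $\mathbf G,\mathbf G'$ be independent centred Gaussian processes on $L^2(\pi)$ with covariance $\operatorname{Cov}_\pi$. Their restrictions to functions of $x$ and of $y$, respectively, are $G$ and $H$. Put
$$\mathbf Z=\sqrt\alpha\,\mathbf G-\sqrt{1-\alpha}\,\mathbf G'.$$
For finite $A$, the bound (17) also holds with $\mathbf Z$ in place of $\rho\Delta$, since its proof uses only variances. By (16), the processes $u\mapsto\mathbf Z(u1_{K_0})$ are Cauchy in mean in the space $C(U)$ as $K_0\uparrow\Gamma$. Their limit is a continuous version of $\mathbf Z$ on $U$.

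For fixed $K_0$, the multivariate central limit theorem applies jointly to $\rho\Delta1_{K_0}$ and the two linear terms in (14). Using (18) and letting $K_0\uparrow\Gamma$, we conclude that
$$D_{n,m}\xrightarrow{\mathscr D}\sqrt\alpha\,G(f^0)+\sqrt{1-\alpha}\,H(g^0)+\max_{u\in U}\mathbf Z(u),$$
with the $H$ term absent in the one-sample case. Under the correspondence $(f,g)=(f^0+u,g^0-u)$, this is (4). ∎
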